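\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Sort}{\mathrm{Sort}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}

\begin{document}
\title{Minimax Optimal Thompson Sampling for Fatigue-aware Online Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform shows each of $T$ users an ordered list drawn from $N$ items. A selection earns revenue, and each rejection drives the user away with an unknown probability $p$, at a cost. Wang and Tulabandhula gave a Thompson sampling algorithm for this problem with regret $\widetilde O(N^{5/2}\sqrt T)$, and Cao and Sun gave a UCB algorithm with regret $O(N\sqrt{T\log T})$. We determine the minimax regret up to universal constants for every $N$, $T$ and $p$. It is $\Theta(\min\{\gamma T,\sqrt{N\gamma T}\})$, where $\gamma=\min\{1,Np\}$. The rate is attained by a Thompson sampling algorithm that knows neither $p$ nor $T$. For lists subject to capacity or similar constraints we prove the bound $O(\sqrt{NT}+N\log^2(eT))$, which also removes the logarithmic factors from the leading term of the minimax regret of cascading bandits.
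\end{abstract}

\section{Introduction}

A platform that sends promotions or notifications takes a risk with each of them. A relevant message brings revenue, while an irrelevant one may lead its recipient to unsubscribe. If the platform does not know which messages are relevant, it has to find out by sending them, and it loses users while it learns. We ask how large the cost of this learning must be.

We work in the model of Cao and Sun \cite{CS19} and Wang and Tulabandhula \cite{WT19}. In each of $T$ rounds, a new user reads a sequence chosen from $N$ items. Each item that the user reaches has one of three outcomes:
\begin{enumerate}
\item It is selected. The platform collects its revenue and the round ends.
\item It is rejected, and the user moves on to the next item if there is one.
\item It is rejected, and the user abandons the platform, which pays a penalty. This follows a rejection with probability $p$.
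\end{enumerate}

The main theorem of \cite{WT19} bounds the regret of a Thompson sampling (TS) algorithm, SBORS, by
\[
C_1N^2\sqrt{NT\log TR}+C_2N\sqrt{T\log TR\cdot\log T}+C_3N/R,
\]
where $R$ is the number of Gaussian samples drawn per round. The upper confidence bound (UCB) algorithm of \cite{CS19} has regret $O(N\sqrt{T\log T})$. Later variance-aware methods reach $\widetilde O(\sqrt{NT})$ in the related cascade model \cite{Vial22,Liu22}, so this is the natural benchmark today. It carries logarithmic factors, and it does not reflect that the problem becomes easier as users become more patient.

Our approach is to learn one number per item: the probability that a round which ends at that item ends in abandonment. Errors in these numbers can be charged to the abandonments themselves, whose expected number is at most $\gamma T$ for $\gamma=\min\{1,Np\}$. We call the resulting algorithm \emph{Adaptively Boosted Thompson Sampling} (ABTS). It is a modification of SBORS, and we make no new claim about SBORS itself.

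We make three contributions. First, we design ABTS (Section~\ref{sec:alg}) and prove that its regret is $O(\min\{\gamma T,\sqrt{N\gamma T}\})$ (Section~\ref{sec:reg}). This is always $O(\sqrt{NT})$, with no logarithmic factor, and it is $O(N\sqrt{pT})$ when $p\le 1/N$. Second, we prove a matching lower bound for all $N$, $T$ and $p$, valid even if $p$ is known. Third, we extend the method to constrained sequences (Section~\ref{sec:comp}). As a consequence, the minimax regret of cascading bandits is $\Theta(\sqrt{NT})$ in the setting of \cite{Vial22} once $T\ge N\log^4(eN)$.

\section{Literature Review}

\subsection{Multi-armed bandit problem}
With $N$ arms, the lower bound $\Omega(\sqrt{NT})$ of \cite{Auer02} is attained by MOSS \cite{AB09}, which withdraws the exploration bonus of an arm after about $T/N$ pulls. An anytime version appears in \cite{DP16}, and a minimax optimal variant of TS in \cite{Jin21}. We borrow the MOSS schedule and its peeling argument, but we drive the schedule by the number of \emph{successes} of an arm instead of the number of pulls. Our Lemma~\ref{lem:score} views the problem as a sleeping bandit \cite{KNS10}. Writing the value of an index rule as an expected maximum is also familiar from search theory \cite{KWW16}.

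\subsection{Assortment optimization problem}
For the multinomial logit bandit, Agrawal et al.\ \cite{AAGZ17} combined Gaussian posterior approximation, correlated sampling, and boosting by the maximum of several samples. SBORS inherits these three devices, and so does ABTS. A shared Gaussian sample is also used for cascading bandits in \cite{Zhong21} and for sleeping semi-bandits in \cite{Huang26}. Both papers obtain regret $\widetilde O(\sqrt{KNT})$ for actions consisting of $K$ items.

\subsection{Sequential choice bandit problem}
Cascading bandits \cite{Kveton15} have equal revenues, lists of a fixed length $K$, and no abandonment. Wang and Chen \cite{WC17} weighted each estimation error by the probability of observing the item, an idea we use in Lemma~\ref{lem:con}, and obtained regret $\widetilde O(\sqrt{KNT})$. Vial et al.\ \cite{Vial22} proved the bounds $\widetilde O(\sqrt{NT})$ and $\Omega(\sqrt{NT})$, and showed that small selection probabilities are the hard case. Liu et al.\ \cite{Liu22} gave variance-aware bounds for a general class of monotone rewards.

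Cao and Sun \cite{CS19} introduced the model studied here and solved its offline problem. Subsequent variants allow multiple clicks \cite{CSSE20}, delayed feedback \cite{WCZQ23}, or interactions that extend over time \cite{CSS}. We do not treat those variants. We know of no earlier bound for the present model that is free of logarithmic factors or has the optimal dependence on $p$.

\section{Model}
Item $i\in[N]$ has a known revenue $r_i\in[0,1]$ and an unknown selection probability $u_i\in[0,1]$. After each rejection, including one at the end of the list, the user abandons with an unknown probability $p=1-q\in[0,1]$. Abandonment has a known cost $c\in[0,1]$. All these random choices are independent. The platform observes which items were viewed and how the round ended.

A sequence $\bS=(i_1,\dots,i_\ell)$ consists of distinct items and may be empty. Item $i_k$ is viewed with probability $w_{i_k}(\bS)=\prod_{l<k}q(1-u_{i_l})$, and we put $w_i(\bS)=0$ for $i\notin\bS$. The weights $w_i$ always refer to the true parameters. The expected payoff is
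\[
V(\bS)=V(\bS;\bu,p)=\sum_i w_i(\bS)\big(r_iu_i-cp(1-u_i)\big)\in[-c,1].
\]
The probability of abandonment satisfies
\begin{equation}\label{eq:pa}
p_a(\bS)=\sum_i w_i(\bS)(1-u_i)p\ \le\ \gamma:=\min\{1,Np\}.
\end{equation}
If $\bS^*$ maximizes $V$ and $\bS^t$ is offered in round $t$, the regret is
\[
\Reg(T;\bu,p)=\E\sum_{t=1}^T\big(V(\bS^*)-V(\bS^t)\big).
\]
We write $x_+=\max\{x,0\}$, and $\Phi$ for the standard normal distribution function. The letter $C$ denotes a universal constant that may change from line to line.

\section{Algorithm}\label{sec:alg}

\subsection{The combinatorial problem}
Say that a user \emph{stops} at item $i$ if the user selects it or abandons right after rejecting it. Define
\[
a_i=u_i+p(1-u_i),\qquad \lambda_i=\frac{p(1-u_i)}{a_i},\qquad \theta_i=r_i-(r_i+c)\lambda_i,
\]
with $\lambda_i=0$ if $a_i=0$. A user who views $i$ stops there with probability $a_i$, and such a stop is an abandonment with probability $\lambda_i$. Hence
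\begin{equation}\label{eq:stop}
V(\bS)=\sum_i w_i(\bS)a_i\theta_i,\qquad p_a(\bS)=\sum_i w_i(\bS)a_i\lambda_i .
\end{equation}
For $x\in\mathbb R^N$, let $\Sort(x)$ list the items with $x_i>0$ in decreasing order of $x_i$, with ties broken by index.

\begin{theorem}[\cite{CS19}]\label{thm:off}
The sequence $\Sort(\theta)$ maximizes $V$.
\end{theorem}

We need a version of this theorem for incorrect scores.

\begin{lemma}[Score comparison]\label{lem:score}
Let $x\in\mathbb R^N$ and $\bS=\Sort(x)$. For every sequence $\bS^\circ$,
\[
V(\bS^\circ)-V(\bS)\le\sum_i w_i(\bS^\circ)a_i(\theta_i-x_i)+\sum_i w_i(\bS)a_i(x_i-\theta_i).
\]
\end{lemma}

The unknown $a_i$ appear only as weights, so it is enough to learn the $\lambda_i$.

\subsection{Precursor to ABTS: a greedy pilot}
The simplest policy ignores fatigue and offers $\Sort(r)$. Since $0\le r_i-\theta_i\le2\lambda_i$, Lemma~\ref{lem:score} and \eqref{eq:stop} give
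\begin{equation}\label{eq:pilot}
V(\bS^*)-V(\Sort(r))\le 2p_a(\Sort(r)).
\end{equation}
It is therefore cheap to follow this policy until the first abandonment. The number $G$ of rejections seen by then, counting the last one, is geometric with mean $1/p$. This one observation is all that ABTS needs to tune its exploration to $p$.

\subsection{ABTS: Adaptively Boosted Thompson Sampling}

\textbf{Correlated sampling with adaptive boosting:} Given a level $H\ge1$ and a uniform variable $U$ on $(0,1)$, put
\[
R_j=\lceil H/j\rceil,\qquad Z_j=\Phi^{-1}\big(U^{1/R_j}\big),\qquad j=1,2,\dots
\]
Then $Z_j$ is distributed as the maximum of $R_j$ independent standard Gaussians. The index $j$ counts successes, so the boost fades as they accumulate and vanishes for $j\ge H$. All items share the same $U$.

\medskip\noindent\textbf{Posterior approximation:} Suppose that $n$ Bernoulli trials have produced $k$ successes. We use a Gaussian approximation on the classical variance-stabilizing square-root scale. The downward and upward samples of the mean are
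\begin{align}
\mu^-(k,n)&=\min\Big\{1,\frac{(\sqrt k-3Z_k)_+^2}{n}\Big\}\ \text{ if }k\ge3,\qquad \mu^-(k,n)=0\ \text{ if }k\le2,\label{eq:down}\\
\mu^+(k,n)&=\min\Big\{1,\frac{(\sqrt{k+1}+3Z_{k+1})_+^2}{n+1}\Big\}.\label{eq:up}
\end{align}
Algorithm~\ref{alg} uses $\mu^-$, with stops as trials and abandonments as successes. It takes $O(N\log N)$ operations per round. The sample $\mu^+$ is needed only in Section~\ref{sec:comp}.

\begin{algorithm}[ht]
\caption{ABTS}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} Offer $\Sort(r)$ until the first abandonment, and record $G$. Then set $k_i=n_i=0$ for all $i$.
\FOR{each later round $t$}
\STATE (a) \emph{Correlated sampling:} Set $H_t=\max\{1,t/\max\{N,G\}\}$ and draw a fresh uniform $U_t$. Using $(H_t,U_t)$, compute $\lambda_i'(t)=\mu^-(k_i,n_i)$ for all $i$.
\STATE (b) \emph{Sequence selection:} Offer $\bS^t=\Sort(\theta')$, where $\theta_i'=r_i-(r_i+c)\lambda_i'(t)$.
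\STATE (c) \emph{Posterior update:} If the user stops at item $i$, add one to $n_i$. If that stop is an abandonment, also add one to $k_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis for ABTS}\label{sec:reg}

\begin{theorem}[\textbf{Main Result}]\label{thm:main}
There is a universal constant $C$ such that, for all $N,T\ge1$ and all $r,c,\bu,p$, Algorithm~\ref{alg} satisfies
\[
\Reg(T;\bu,p)\le C\min\big\{\gamma T,\sqrt{N\gamma T}\big\},\qquad \gamma=\min\{1,Np\}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:low}
Let $N,T\ge1$, $p\in[0,1]$ and $r_1=\dots=r_N=c=1$. For every algorithm, even one that knows $p$ and $T$, there is a $\bu$ with
\[
\Reg(T;\bu,p)\ge\tfrac1{150}\min\big\{\gamma T,\sqrt{N\gamma T}\big\}.
\]
\end{theorem}

\noindent\textbf{Proof Sketch:} We outline the upper bound here. Complete proofs are in the appendices. By Lemma~\ref{lem:score} and $r_i+c\le2$, the regret after the pilot is at most $\Reg_1+\Reg_2$, where
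\begin{equation}\label{eq:split}
\begin{aligned}
\Reg_1&=2\,\E\sum_t\sum_i w_i(\bS^*)a_i\big(\lambda_i'(t)-\lambda_i\big)_+,\\
\Reg_2&=2\,\E\sum_t\sum_i w_i(\bS^t)a_i\big(\lambda_i-\lambda_i'(t)\big)_+,
\end{aligned}
\end{equation}
and $t\le T$ ranges over the rounds after the pilot. The first term pays for pessimistic samples and the second for optimistic ones. We control both through \emph{relative} errors.

\medskip\noindent\textbf{Key Lemmas:} A \emph{stream} is an infinite sequence of independent Bernoulli trials with a common mean $\mu$. Let $k(n)$ be the number of successes in its first $n$ trials. If $\mu>0$, let $\tau_j$ be the index of the $j$th success, and put
\[
Y_j=\mu\tau_j,\qquad D_j=\big|\sqrt{Y_j}-\sqrt j\big|,\qquad W_j=1+D_j^4+(j/Y_j)^2\,\mathbf 1\{j\ge7\}.
\]

\begin{lemma}[Concentration]\label{lem:conc}
For a stream with $\mu>0$:
\begin{enumerate}
\item[(a)] $P(\max_{d\le j<2d}D_j\ge x)\le2e^{-x^2/4}$ for all integers $d\ge1$ and all $x\ge0$.
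\item[(b)] $\E Y_1^{-1/2}\le\sqrt\pi$, and $\E W_j^3\le C$ for all $j$.
\item[(c)] $Q=\sup_{j\ge3}j/Y_j$ satisfies $Q\ge1$ almost surely and $\E Q^2\le18$.
\end{enumerate}
\end{lemma}

Let $\xi=\sqrt{2\log(1/(1-U))}$, so that $\xi^2$ is exponential with mean $2$.

\begin{lemma}[Gaussian maxima]\label{lem:gauss}
For every $j$, we have $(Z_j)_+\le\sqrt{2\log R_j}+\xi$ and $\E(\sqrt{\log R_j}-Z_j)_+^2\le C/R_j$.
\end{lemma}

The next lemma holds uniformly in the sample size, so it applies however the algorithm has collected its data. We write $\E_U$ for expectation over $U$ alone, with the stream held fixed.

\begin{lemma}[Pessimism]\label{lem:pess}
For every $H\ge1$ and every stream with mean $\mu\in[0,1]$,
\[
\E\sup_{n\ge0}\E_U\big(\mu^-(k(n),n)-\mu\big)_+\le\frac{C\mu}{\sqrt H},\qquad
\E\sup_{n\ge0}\E_U\big(\mu-\mu^+(k(n),n)\big)_+\le\frac{C\mu}{\sqrt H}.
\]
\end{lemma}

Optimistic errors are charged to successes. The charge for the $j$th success is
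\[
\Psi_j=\big(W_j+\log^2R_j+\xi^4\big)/\sqrt j .
\]

\begin{lemma}[Optimism]\label{lem:opt}
Let $\mu>0$ and $k(n)=j-1$. Then $(1-\mu^-(j-1,n)/\mu)_+\le C\Psi_j$. If moreover $j\ge7$ and $n=\tau_j-1$, then $(\mu^+(j-1,n)/\mu-1)_+\le C\Psi_j$.
\end{lemma}

\begin{lemma}[Total charge]\label{lem:count}
Suppose that $L$ streams are read adaptively over $T$ rounds, with at most one success in total per round. Round $t$ has a uniform variable $U_t$ and a possibly random level $H_t\in[1,H_T]$. Let $J_t$ indicate a success in round $t$, and let $\Psi^{(t)}$ be its charge, computed with $(H_t,U_t)$. If $P(J_t=1\mid U_t)\le\beta$ for all $t$, then for every $h\ge1$,
\[
\E\sum_{t=1}^TJ_t\Psi^{(t)}\le C\Big(\frac{\beta T}{\sqrt h}+L\sqrt h+L\,\E\sqrt{H_T}\Big).
\]
\end{lemma}

\noindent\textbf{Bounding the first term $\Reg_1$:} By Lemma~\ref{lem:pess} and \eqref{eq:stop}, round $t$ contributes at most $Cp_a(\bS^*)\E H_t^{-1/2}$. The pilot makes $H_t$ behave like $\max\{1,\gamma t/N\}$, and summing over $t$ gives the claimed rate. Unlike the analysis of SBORS, this argument never needs a round in which all samples are optimistic together.

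\medskip\noindent\textbf{Bounding the second term $\Reg_2$:} The user abandons at item $i$ with probability $w_i(\bS^t)a_i\lambda_i$. Thus $\Reg_2$ is a sum of relative errors over the abandonments that actually occur. The $j$th abandonment at an item costs about $j^{-1/2}$, and $N$ items share at most $\gamma T$ abandonments in expectation. Correlated sampling is used at this step: whichever item the algorithm favors, its sampling noise is controlled by the single variable $\xi$ of that round.

\section{Comparison with Cascading Bandit Algorithms}\label{sec:comp}
To compare with the variance-aware UCB algorithms of \cite{Vial22,Liu22}, we must allow a limit on the list length. More generally, let $\mathcal F$ be a nonempty family of sequences that is closed under deleting items. Capacity limits, budgets and caps per category are examples. In this section both $\bS^*$ and $\bS^t$ are restricted to $\mathcal F$. Sorting need not be optimal any more, so, as in \cite{WT19}, we assume an optimization oracle.

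\emph{Constrained ABTS} has no pilot and keeps $N+1$ pairs of counts. For item $i$, the trials are its views and the successes are its selections. For $p$, the trials are all rejections and the successes are the abandonments. In round $t$ it sets $H_t=\max\{1,t/N\}$ and draws one uniform $U_t$. It computes each $u_i'$ by \eqref{eq:up} and $p'$ by \eqref{eq:down}. It then offers a shortest maximizer of $V(\cdot\,;\bu',p')$ over $\mathcal F$.

\begin{theorem}\label{thm:con}
For every such $\mathcal F$ and all $N,T,r,c,\bu,p$, constrained ABTS satisfies
\[
\Reg(T;\bu,p)\le C\big(\sqrt{NT}+N\log^2(eT)\big).
\]
In particular, its regret is at most $C\sqrt{NT}$ when $T\ge N\log^4(eN)$.
\end{theorem}

The following lemma replaces Lemma~\ref{lem:score}. It refines the restricted monotonicity and Lipschitz properties used in \cite{CS19,WT19}.

\begin{lemma}\label{lem:con}
Let $\bu'\in[0,1]^N$ and $p'\in[0,1]$, and let $\bS$ be a shortest maximizer of $V(\cdot\,;\bu',p')$ over $\mathcal F$. Then
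\begin{align*}
V(\bS^*)-V(\bS)\le{}&2\sum_iw_i(\bS^*)\big[(u_i-u_i')_++(1-u_i)(p'-p)_+\big]\\
&+2\sum_iw_i(\bS)\big[(u_i'-u_i)_++(1-u_i)(p-p')_+\big].
\end{align*}
\end{lemma}

Cascading bandits are the case $p=0$ and $r_i=1$, with lists of length at most $K$. Here the oracle simply takes the items with the largest samples. If exactly $K$ items are required, we pad the list at its end and ignore the extra feedback, which cannot lower the payoff. By \cite[Theorem 1]{Vial22}, every policy has worst-case regret $\Omega(\sqrt{NT})$ when $N/K\in\{4,5,\dots\}$ and $T\ge N$. The upper bound in \cite[Theorem 2]{Vial22} matches this up to logarithmic factors. Theorem~\ref{thm:con} matches it up to a constant for $T\ge N\log^4(eN)$. It also removes the factor $\sqrt K$ from the TS bound of \cite{Zhong21}.

\section{Conclusion}
The minimax regret of fatigue-aware recommendation is $\Theta(\min\{\gamma T,\sqrt{N\gamma T}\})$, and Thompson sampling with adaptive boosting attains it without knowing $p$ or $T$. Our results are theoretical: we have not optimized the constants or run experiments. Two questions remain. One is whether the additive term in Theorem~\ref{thm:con} can be removed. The other is how the optimal rate depends on a small penalty $c$, since our lower bound takes $c=1$.

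\section*{Appendix A: Proofs of Lemmas}

\pf{Lemma \ref{lem:score}}
Let the random set $\mathcal A$ contain each item $i$ independently with probability $a_i$. Since $1-a_i=q(1-u_i)$, item $i$ is the first member of $\mathcal A$ in a sequence $\bS^\circ$ with probability $w_i(\bS^\circ)a_i$. So $\sum_iw_i(\bS^\circ)a_ix_i$ is the expected score of this first member, counted as $0$ if there is none. That score is at most $\max(\{0\}\cup\{x_i:i\in\mathcal A\})$, with equality for $\bS=\Sort(x)$. Therefore
\[
\sum_iw_i(\bS^\circ)a_ix_i\le\sum_iw_i(\bS)a_ix_i .
\]
Combining this with \eqref{eq:stop} proves the lemma. \qed

\pf{Lemma \ref{lem:conc}}
The variable $Y_j$ is a sum of $j$ independent copies of $Y_1$, which has mean $1$. As in \cite{Janson18}, for all real $s<1$,
\begin{equation}\label{eq:mgf}
\E e^{sY_1}=\frac{\mu}{e^{-s\mu}-1+\mu}\le\frac1{1-s}.
\end{equation}

(a) By \eqref{eq:mgf}, $\log\E e^{s(Y_1-1)}\le s^2/(2(1-s))$ for $0\le s<1$, and $\log\E e^{-s(Y_1-1)}\le s^2/2$ for $s\ge0$. Let $d\le j<2d$.

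If $\sqrt{Y_j}\ge\sqrt j+x$, then $Y_j-j\ge y:=2x\sqrt d+x^2$. Doob's maximal inequality with $s=x/(x+\sqrt d)$ gives
\[
P\Big(\max_{j\le2d}(Y_j-j)\ge y\Big)\le\exp\Big(-sy+\frac{ds^2}{1-s}\Big)=e^{-x^2}.
\]
If $\sqrt{Y_j}\le\sqrt j-x$, then $j-Y_j\ge x\sqrt d$. With $s=x/(2\sqrt d)$,
\[
P\Big(\max_{j\le2d}(j-Y_j)\ge x\sqrt d\Big)\le\exp\big(-sx\sqrt d+ds^2\big)=e^{-x^2/4}.
\]

(b) For $0<s<j$, \eqref{eq:mgf} gives
\begin{equation}\label{eq:neg}
\E Y_j^{-s}=\frac1{\Gamma(s)}\int_0^\infty z^{s-1}\E e^{-zY_j}\,dz\le\frac1{\Gamma(s)}\int_0^\infty\frac{z^{s-1}\,dz}{(1+z)^j}=\frac{\Gamma(j-s)}{\Gamma(j)}.
\end{equation}
Hence $\E Y_1^{-1/2}\le\sqrt\pi$, and $\E(j/Y_j)^6\le7^6$ for $j\ge7$. Part (a) gives $\E D_j^{12}\le C$, so $\E W_j^3\le C$.

(c) The strong law gives $Q\ge1$. The averages $Y_j/j$ form a reverse martingale, so by convexity $(j/Y_j)_{j\ge3}$ is a nonnegative reverse submartingale. Doob's $L^2$ inequality and \eqref{eq:neg} give $\E Q^2\le4\E(3/Y_3)^2\le18$. \qed

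\pf{Lemma \ref{lem:gauss}}
Write $R=R_j$ and $Z=Z_j$. If $Z\ge0$, then
\[
1-U\le R(1-U^{1/R})=R(1-\Phi(Z))\le Re^{-Z^2/2}.
\]
Thus $Z^2\le2\log R+\xi^2$, which proves the first claim.

For the second, let $x=\sqrt{\log R}$, and realize $Z$ as the maximum of independent standard Gaussians $g_1,\dots,g_R$. Then $(x-Z)_+^2\le(x-g_1)^2\mathbf 1\{g_2,\dots,g_R\le x\}$. Since $(x+1)^2/2\le3x^2/4+3/2$,
\[
1-\Phi(x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}\ge R^{-3/4}/12 .
\]
Using $\Phi(x)\ge1/2$, we obtain
\[
\E(x-Z)_+^2\le(1+x^2)\Phi(x)^{R-1}\le2(1+\log R)e^{-R^{1/4}/12}\le C/R. \tag*{\qed}
\]

\pf{Lemma \ref{lem:pess}}
Both left-hand sides vanish if $\mu=0$, so let $\mu>0$. Define
\[
b_j=3\sqrt{\log R_j},\qquad \Delta=\sup_{j\ge1}\frac{(D_j-b_j)_+}{\sqrt j},\qquad \zeta_j=\frac{(b_j-3Z_j)_+}{\sqrt j}.
\]
Here $\Delta$ depends only on the stream, and $\zeta_j$ only on $U$. Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:zeta}
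\E_U\zeta_j^2\le C/(jR_j)\le C/H\quad\text{for every }j.
\end{equation}
For $b\ge0$, Lemma~\ref{lem:conc}(a) gives
\[
\E\Big(\max_{d\le j<2d}D_j-b\Big)_+^2\le\int_0^\infty4ye^{-(b+y)^2/4}\,dy\le8e^{-b^2/4}.
\]
In this block $b_j\ge b_{2d}$, and $e^{-b_{2d}^2/4}=R_{2d}^{-9/4}\le\min\{1,4d^2/H^2\}$. Summing over dyadic blocks,
\begin{equation}\label{eq:Delta}
\E\Delta^2\le\sum_{d=1,2,4,\dots}\frac8d\min\Big\{1,\frac{4d^2}{H^2}\Big\}\le\frac CH .
\end{equation}

\emph{Downward sample.} We may assume $k=k(n)\ge3$. Put $\eta=\min\{\Delta,1\}+\zeta_k$. Then
\[
\sqrt k-3Z_k-\sqrt{Y_k}=(\sqrt k-\sqrt{Y_k}-b_k)+(b_k-3Z_k)\le\eta\sqrt k .
\]
Since $\mu n\ge Y_k$, it follows that $\sqrt{\mu^-/\mu}\le1+\eta\sqrt Q$. As $Q\ge1$,
\[
(\mu^-/\mu-1)_+\le Q(2\eta+\eta^2)\le Q(4\Delta+2\zeta_k+2\zeta_k^2).
\]
By \eqref{eq:zeta} and $H\ge1$, the $\E_U$-expectation of the right-hand side is at most $CQ(\Delta+H^{-1/2})$. This does not depend on $n$. Its expectation is at most $C/\sqrt H$ by Cauchy--Schwarz, \eqref{eq:Delta} and Lemma~\ref{lem:conc}(c).

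\emph{Upward sample.} We may assume $\mu^+<1$. Let $j=k(n)+1$, so that $\mu(n+1)\le Y_j$. Then
\[
\sqrt{\mu^+/\mu}\ge\frac{(\sqrt j+b_j-\zeta_j\sqrt j)_+}{\sqrt j+b_j+\Delta\sqrt j}\ge1-\Delta-\zeta_j .
\]
For $y\ge0$ we have $(1-y^2)_+\le2(1-y)_+$. Hence $\E_U(1-\mu^+/\mu)_+\le2\Delta+C/\sqrt H$ for every $n$, and \eqref{eq:Delta} completes the proof. \qed

\pf{Lemma \ref{lem:opt}}
The first claim is immediate if $j\le3$, because $\Psi_j\ge j^{-1/2}$, and also if $\mu^-=1$. Otherwise put $z=3(Z_{j-1})_+$. Since $\mu n\le Y_j$ and $\sqrt{j-1}\ge\sqrt j-1$,
\[
\sqrt{\mu^-/\mu}\ge\frac{(\sqrt j-1-z)_+}{\sqrt j+D_j}\ge1-\frac{1+z+D_j}{\sqrt j}.
\]
Thus $(1-\mu^-/\mu)_+\le2(1+z+D_j)/\sqrt j$. This is at most $C\Psi_j$, by Lemma~\ref{lem:gauss}, the bound $R_{j-1}\le2R_j$, and the inequality $x\le1+x^4$.

For the second claim, $\mu(n+1)=Y_j$. Put $y=D_j+3(Z_j)_+$ and $\rho=\sqrt{j/Y_j}$. Then $\sqrt{\mu^+/\mu}\le1+y\rho/\sqrt j$, and so
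\[
(\mu^+/\mu-1)_+\le\frac{2y\rho+y^2\rho^2}{\sqrt j}\le\frac{1+y^4+\rho^4}{\sqrt j}\le C\Psi_j .
\]
The last step uses Lemma~\ref{lem:gauss} and $j\ge7$. \qed

\pf{Lemma \ref{lem:count}}
Streams of mean zero have no successes and can be ignored. For each stream and each $j$, the $j$th success occurs in at most one round. We bound the three parts of $\Psi_j$ in turn.

\emph{The part $W_j$.} Indices $j\le h$ contribute at most $CL\sum_{j\le h}j^{-1/2}\le CL\sqrt h$ in expectation, by Lemma~\ref{lem:conc}(b). For $j>h$, apply $x\le h^{-1/2}+hx^3$ with $x=W_j/\sqrt j$. These indices contribute at most
\[
\frac{\E\sum_tJ_t}{\sqrt h}+CLh\sum_{j>h}j^{-3/2}\le\frac{\beta T}{\sqrt h}+CL\sqrt h .
\]

\emph{The part $\log^2R_j$.} It vanishes for $j\ge H_T$. For $j<H_T$ it is at most $\log^2(2H_T/j)\le C(H_T/j)^{1/4}$. On every sample path, the contribution is therefore at most
\[
CLH_T^{1/4}\sum_{j<H_T}j^{-3/4}\le CL\sqrt{H_T}.
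\]

\emph{The part $\xi^4$.} For all $x\ge0$,
\[
\frac{x}{\sqrt j}\le\frac{1+x^3}{\sqrt h}+h^{1/4}j^{-3/4}\,\mathbf 1\{j\le h\}.
\]
For $j>h$ this follows from $x\le1+x^3$. For $j\le h$, the second term suffices if $x\le(h/j)^{1/4}$, and the first suffices otherwise. Take $x=\xi_t^4$, where $\xi_t$ is computed from $U_t$. The hypothesis gives $\E[J_t(1+\xi_t^{12})]\le\beta\,\E(1+\xi_t^{12})\le C\beta$. So this part contributes at most $C\beta T/\sqrt h+4L\sqrt h$. \qed

\pf{Lemma \ref{lem:con}}
Consider any sequence, with its items relabeled $1,\dots,\ell$, and any parameters $(\tilde{\bu},p')$. Let $V_k$ and $\tilde V_k$ be the values of the suffix starting at position $k$, under $(\bu,p)$ and $(\tilde{\bu},p')$ respectively. Both are $0$ for $k=\ell+1$. We have
\[
\tilde V_k=\tilde u_kr_k+(1-\tilde u_k)F_k,\qquad F_k=(1-p')\tilde V_{k+1}-p'c\in[-c,\tilde V_{k+1}].
\]
Subtracting the corresponding recursion for $V_k$ gives
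\[
\tilde V_k-V_k=(\tilde u_k-u_k)(r_k-F_k)+(1-u_k)\big[(p-p')(\tilde V_{k+1}+c)+q(\tilde V_{k+1}-V_{k+1})\big].
\]
Iterating,
\begin{equation}\label{eq:diff}
\tilde V_1-V_1=\sum_kw_k\big[(\tilde u_k-u_k)(r_k-F_k)+(1-u_k)(p-p')(\tilde V_{k+1}+c)\big].
\end{equation}
Note that $r_k-F_k\le2$ and $0\le\tilde V_{k+1}+c\le2$.

First apply this to $\bS$ with $\tilde{\bu}=\bu'$. If $r_k<F_k$, then $\tilde V_k\le F_k\le\tilde V_{k+1}$, and deleting item $k$ would give a shorter maximizer in $\mathcal F$. So $0\le r_k-F_k\le2$ for all $k$. By \eqref{eq:diff}, $V(\bS;\bu',p')-V(\bS)$ is at most the second term in the lemma.

Next apply \eqref{eq:diff} to $\bS^*$ with $\tilde u_i=\min\{u_i,u_i'\}$. It shows that $V(\bS^*)-V(\bS^*;\tilde{\bu},p')$ is at most the first term in the lemma.

It remains to prove $V(\bS^*;\tilde{\bu},p')\le V(\bS;\bu',p')$. Let $B_k$ be the largest value under $(\bu',p')$ of a subsequence of the suffix of $\bS^*$ starting at $k$, with $B_{\ell+1}=0$. The affine function
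\[
f(x)=xr_k+(1-x)\big((1-p')B_{k+1}-p'c\big)
\]
satisfies $f(0)\le B_{k+1}\le B_k$ and $f(u_k')\le B_k$. Hence $f(\tilde u_k)\le B_k$, and backward induction gives $\tilde V_k\le B_k$. Finally, $B_1\le V(\bS;\bu',p')$, because every subsequence of $\bS^*$ lies in $\mathcal F$. \qed

\section*{Appendix B: Proofs of Theorems}

\pf{Theorem \ref{thm:off}}
Take $x=\theta$ in Lemma~\ref{lem:score}. \qed

\pf{Theorem \ref{thm:main}}
By \eqref{eq:pilot}, the regret of the pilot is at most twice the expected number of abandonments in it up to round $T$. By \eqref{eq:pa}, this is at most
\[
2\min\{1,\gamma T\}\le2\min\{\gamma T,\sqrt{N\gamma T}\}.
\]
If $p=0$, the pilot never ends and we are done. Let $p>0$.

We construct the process from independent sources of randomness. The pilot has its own selection coins and its own infinite sequence of abandonment coins, one for each rejection. Let $G$ be the index of the first success in that sequence. Then $G$ and all $H_t$ are defined even if the pilot outlasts round $T$. After the pilot, a viewed item $i$ stops the user according to a fresh coin of bias $a_i$. The $n$th such stop at $i$ is an abandonment if and only if the $n$th trial of a stream with mean $\lambda_i$ is a success. This construction has the law of the model. The $N$ streams are independent of $G$, and $U_t$ is independent of the streams, $G$ and the history before round $t$ taken together.

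\medskip\noindent\textbf{Bounding $\Reg_1$:} In round $t$, the counts of item $i$ equal $(k(n),n)$ for its stream and some $n$ determined by the history. Integrate over $U_t$, take the supremum over $n$, and apply Lemma~\ref{lem:pess} conditionally on $G$. With \eqref{eq:stop} and \eqref{eq:pa}, this gives
\[
\Reg_1\le C\sum_{t=1}^T\sum_iw_i(\bS^*)a_i\lambda_i\,\E H_t^{-1/2}\le C\gamma\sum_{t=1}^T\E H_t^{-1/2}.
\]
Now $H_t^{-1}\le\min\{1,(N+G)/t\}$ and $\E(N+G)=N+1/p\le2N/\gamma$. By Jensen's inequality, $\E H_t^{-1/2}\le\min\{1,\sqrt{2N/(\gamma t)}\}$. Hence $\Reg_1\le C\min\{\gamma T,\sqrt{N\gamma T}\}$.

\medskip\noindent\textbf{Bounding $\Reg_2$:} Items with $\lambda_i=0$ contribute nothing to $\Reg_2$. Let $J_t$ indicate that round $t$ follows the pilot and ends in abandonment, and let $i_t$ be the item where this happens. Given the history and $U_t$, abandonment at $i$ has probability $w_i(\bS^t)a_i\lambda_i$. Therefore
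\[
\Reg_2=2\,\E\sum_{t=1}^TJ_t\Big(1-\frac{\lambda'_{i_t}(t)}{\lambda_{i_t}}\Big)_+,\qquad P(J_t=1\mid U_t)\le\gamma .
\]
In particular $\Reg_2\le2\gamma T$, which suffices if $\gamma T<N$.

Otherwise let $h=\gamma T/N\ge1$. Lemma~\ref{lem:conc}(b) gives $\E G^{-1/2}\le\sqrt{\pi p}$, so
\[
\E\sqrt{H_T}\le1+\sqrt T\min\{N^{-1/2},\sqrt{\pi p}\}\le1+\sqrt{\pi h}.
\]
By Lemma~\ref{lem:opt}, and Lemma~\ref{lem:count} with $L=N$ and $\beta=\gamma$,
\[
\Reg_2\le C\,\E\sum_tJ_t\Psi^{(t)}\le C\Big(\frac{\gamma T}{\sqrt h}+N\sqrt h\Big)\le C\sqrt{N\gamma T}.
\]
Adding the bounds for the pilot, $\Reg_1$ and $\Reg_2$ proves the theorem. \qed

\pf{Theorem \ref{thm:low}}
We use a change of measure in the manner of \cite{Auer02}. Assume $p>0$, since otherwise there is nothing to prove. Put
\[
\varepsilon=\frac13\min\Big\{1,\sqrt{\frac N{\gamma T}}\Big\},\qquad M=1+\Big\lfloor\min\Big\{\frac N2,\frac1{6p}\Big\}\Big\rfloor .
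\]
Then $M\le N$, $N-M+1\ge N/2$, $3p(M-1)\le1/2$ and $Mp\ge\gamma/6$. Define
\[
x_\pm=\frac{1\pm\varepsilon}{1\mp\varepsilon}\in[1/2,2],\qquad u_\pm=\frac{px_\pm}{1+px_\pm}.
\]
An item with selection probability $u_\pm$ has score $\theta=\pm\varepsilon$ and stopping probability $a_\pm=p(1+x_\pm)/(1+px_\pm)\in[p,3p]$. The Bernoulli relative entropy satisfies
\begin{equation}\label{eq:kl}
\mathrm{kl}(u_-,u_+)\le\frac{(u_+-u_-)^2}{u_+(1-u_+)}\le p(x_+-x_-)^2\le21p\varepsilon^2 .
\end{equation}
For $B\subseteq[N]$ with $|B|\le M$, let instance $B$ have $u_i=u_+$ on $B$ and $u_i=u_-$ elsewhere. Write $\E_B$ and $\Reg_B$ for expectation and regret in this instance. Let $T_i\le T$ be the number of views of item $i$.

\medskip\noindent\textbf{Regret in terms of views:} Take the random set $\mathcal A$ from the proof of Lemma~\ref{lem:score}, so that the user stops at the first listed member of $\mathcal A$. The optimal value is $\varepsilon P(\mathcal A\cap B\ne\emptyset)$. Hence every $\bS$ satisfies
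\[
V(\bS^*)-V(\bS)=\varepsilon P(\mathcal A\cap B\neq\emptyset,\text{ no stop in }B)+\varepsilon a_-\sum_{i\notin B}w_i(\bS).
\]
The event in the first term contains the disjoint events $\{\mathcal A\cap B=\{i\},\text{ no stop at }i\}$ for $i\in B$. Each of them has probability at least
\[
a_+\big((1-a_+)^{|B|-1}-w_i(\bS)\big)_+\ge p\big(\tfrac12-w_i(\bS)\big)_+ .
\]
Both terms of the regret are nonnegative. Keeping one at a time and summing over rounds, we get
\begin{equation}\label{eq:two}
\Reg_B\ge\varepsilon p\sum_{i\notin B}\E_BT_i,\qquad \Reg_B\ge\varepsilon p\sum_{i\in B}\Big(\frac T2-\E_BT_i\Big).
\end{equation}

\noindent\textbf{Change of measure:} Suppose that $\Reg_B\le\varepsilon\gamma T/50$ for all these instances. Choose $B$ uniformly among the sets of size $M-1$, and then $i$ uniformly outside $B$. Let $v$ be the average of $\E_BT_i$. The first inequality in \eqref{eq:two} gives $v\le\gamma T/(25Np)$. Thus $v\le T/25$ and $p\varepsilon^2v\le1/225$.

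Instances $B$ and $B\cup\{i\}$ differ only in the response to a view of $i$. By the chain rule and \eqref{eq:kl}, the relative entropy of the law of the history under $B$ with respect to its law under $B\cup\{i\}$ is at most $21p\varepsilon^2\E_BT_i$. By the inequalities of Pinsker and Jensen, the average of $\E_{B\cup\{i\}}T_i$ is at most
\[
v+T\sqrt{21p\varepsilon^2v/2}\le T\big(1/25+\sqrt{21/450}\big)<0.26\,T .
\]
The set $B\cup\{i\}$ is uniform among the sets of size $M$, and $i$ is uniform within it. By the second inequality in \eqref{eq:two}, the average regret over these sets is at least $0.24\,\varepsilon pMT\ge\varepsilon\gamma T/25$. This is a contradiction. So some instance has regret greater than $\varepsilon\gamma T/50=\frac1{150}\min\{\gamma T,\sqrt{N\gamma T}\}$. \qed

\pf{Theorem \ref{thm:con}}
If $T<N$, the regret is at most $2T\le2\sqrt{NT}$. Let $T\ge N$. Construct the process from $N+1$ independent streams with means $u_1,\dots,u_N,p$. A round contains at most one success, since a selection or an abandonment ends it. We apply Lemma~\ref{lem:con} in each round.

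\medskip\noindent\textbf{The first term:} By Lemma~\ref{lem:pess}, its expectation in round $t$ is at most
\[
\frac C{\sqrt{H_t}}\sum_iw_i(\bS^*)\big(u_i+(1-u_i)p\big)\le\frac C{\sqrt{H_t}},
\]
because the sum is the probability of a stop. Summing over $t$ gives $C\sqrt{NT}$.

\medskip\noindent\textbf{The second term:} Consider first the summands $w_i(\bS^t)(u_i'-u_i)_+$ for items that have been selected at most five times before round $t$. Let $n$ be the number of earlier views of such an item. Since $R_j\le T$, Lemma~\ref{lem:gauss} gives
\[
u_i'\le\frac{C\big(\log(eT)+\max_{s\le T}\xi_s^2\big)}{n+1}.
\]
Given the history and $U_t$, item $i$ is viewed with probability $w_i(\bS^t)$. So in expectation we may replace this weight by the indicator of a view, and then apply the last bound. For each item, each $n\in\{0,\dots,T-1\}$ occurs at no more than one view. Also $\E\max_{s\le T}\xi_s^2=2\sum_{s\le T}1/s\le2\log(eT)$. These summands therefore contribute at most $CN\log^2(eT)$.

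For the remaining items $u_i>0$, and
\[
w_i(\bS^t)(u_i'-u_i)_+=w_i(\bS^t)u_i\,(u_i'/u_i-1)_+ .
\]
The summands involving $p$ vanish if $p=0$, and otherwise add up to $p_a(\bS^t)(1-p'/p)_+$. In each case a relative error is multiplied by the conditional probability that its stream has a success in round $t$. If that success is the $j$th of its stream, the sample was computed from $j-1$ successes. For an item we also have $j\ge7$ and $n=\tau_j-1$, since an item is viewed at most once per round. By Lemma~\ref{lem:opt}, these summands contribute at most $C\,\E\sum_tJ_t\Psi^{(t)}$. Lemma~\ref{lem:count} with $L=N+1$, $\beta=1$ and $h=H_T=T/N$ bounds this by $C\sqrt{NT}$.

Finally, if $T\ge N\log^4(eN)$, then $\log(eT)=\log(eN)+\log(T/N)\le5(T/N)^{1/4}$. Hence $N\log^2(eT)\le25\sqrt{NT}$. \qed

\end{document}
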